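# Delayed Effects without Granger Causality in Mean or Variance in Mixed Time Series Quasi-Likelihood Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed time series quasi-likelihood (`MixTSQL`) models describe a bounded series and a count series through their conditional means and variances. Wu et al. (2026) state that the first series Granger-causes the second in mean or variance exactly when some cross-lag coefficient is nonzero. From a coefficient at lag six, they conclude that Covid-19 viral load Granger-causes mortality. We show that a nonzero coefficient at lag one does imply such causality, but that coefficients at later lags need not. A stationary ergodic counterexample exists at the published coefficient estimates, for an explicit range of dispersion parameters.

Changing the test does not help. Consider an ergodic Markov alternative with zero lag-one cross coefficient, an atomless viral load bounded away from zero and one, and log-concave counts of large enough variance that are bounded or have a contracting autoregression. We prove that no test of noncausality in mean and variance has power above its size against it. This holds at every sample size, with all parameters known, and with the null restricted to finite-state Markov chains of fixed order.

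If the logit viral load has finite conditional differential entropy, the coefficient criterion is restored and we obtain an explicit lower bound on the forecast gain. An example with a weak effect and large counts attains this bound within a factor of 7. Its gain is linear in the count level, whereas Poisson counts give a quadratic gain.

## 1 Introduction

A surveillance indicator is useful for forecasting deaths if it adds information to the death counts already recorded. Granger (1969) formalized this idea for conditional means, and Granger et al. (1986) extended it to conditional variances. In practice the two forecasts are rarely compared directly. One fits a joint model and tests whether the coefficients of the lagged indicator vanish.

Wu et al. (2026) develop this procedure for series of mixed type. Their `MixTSQL` model prescribes two conditional moments and leaves the conditional distributions free. Their Proposition 3.5, which we call the *coefficient criterion*, states that Granger causality in mean or variance holds if and only if a cross-lag coefficient is nonzero. For weekly data from São Paulo, they find that viral load enters the mortality equation at lag six only.

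In this paper, we determine what such a finding guarantees. A model that fixes only two moments of a count allows the other features of its distribution to depend on the viral load. When the effect on the mean is delayed, the intervening counts can therefore reveal the viral load before it is needed for forecasting.

It is known that Granger causality can miss an effect in deterministic systems, where the history of the effect may determine the cause (Ay and Polani, 2008; Sugihara et al., 2012; Janzing et al., 2013). `MixTSQL` models exclude those examples, since both series have nondegenerate, conditionally independent innovations.

The closest earlier result is the theorem of Shah and Peters (2020) that conditional independence is untestable when the conditioning variable is continuous. Bodik and Pasche (2024) give a time series counterpart; see Shi and Shah (2026) for recent tests in that setting. We borrow from Shah and Peters the strategy of hiding one variable inside another and averaging over random ways of doing so. Their theorem concerns a nonparametric null and hides the variable in the digits of a real number. Here the carrier is an integer, the conditional means and variances of both series must equal prescribed functions exactly, and the result must be a stationary chain of fixed order. Related ideas are signalling through a lattice (Witsenhausen, 1968) and steganography that preserves the distribution of the carrier (Cachin, 2004).

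Our contributions are the following.

- **A counterexample.** A nonzero lag-one coefficient always gives causality in mean (Proposition 3.3). At the coefficients estimated by Wu et al., however, a stationary ergodic process can have no causality in mean or variance, whenever $0<\phi_1\le 0.2$ and $\phi_2\ge 1/2$ (Theorem 4.1).

- **A lower bound for all tests.** If the lag-one coefficient is zero, no test has power above its size against a Markov alternative satisfying Assumptions D1–D3 below (Theorem 3.4). These cover ordinary Poisson autoregressions with large counts and a viral load bounded away from zero and one.

- **A quantitative replacement for the criterion.** If the logit viral load has finite conditional differential entropy, any nonzero coefficient guarantees an explicit forecast gain (Theorem 3.6). For a weak effect at a single later lag and large counts, the guarantee cannot be improved by more than a factor of 7 (Proposition 3.8).

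Section 2 gives a simple example. Section 3 defines the model and states the general results. Section 4 treats the fitted Covid-19 model, and Section 5 concludes. Proofs are in the Supplementary Material that follows.

## 2 A motivating example

Let the viral loads $Y_{1t}$ be independent and equal to $1/4$ or $3/4$ with equal probabilities. Put $X_t=\operatorname{logit}Y_{1t}$. Given the past, let the death count $Y_{2t}$ have mean and variance
$$\mu_{2t}=100\exp(0.122\,X_{t-6}).$$
These two moments can be realized on the even integers, and also on the odd integers (Lemma 1). Draw $Y_{2t}$ from the even law when $Y_{1,t-1}=1/4$, and from the odd law otherwise.

This is a `MixTSQL` process with a nonzero coefficient at lag six. However, the parity of $Y_{2,t-5}$ reveals $X_{t-6}$. A forecaster who sees only deaths therefore knows the conditional mean and variance of $Y_{2t}$ exactly.

This particular dependence would be easy to detect. The main point of the next section is that a similar dependence can be made undetectable.

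## 3 Granger Causality in Mixed Time Series Quasi-Likelihood Models

### 3.1 Model specification

Let $\mathbf Y_t=(Y_{1t},Y_{2t})$, $t\in\mathbb Z$, take values in $(0,1)\times\mathbb N_0$, and put $X_t=\operatorname{logit}Y_{1t}$. Write $\mathcal F_t$ for the history of both series up to time $t$, and $\mathcal F^{(2)}_t$ for the history of the counts. We pad coefficient vectors with zeros so that they have a common length $m$.

**Definition 3.1.** Let $\phi_1\in(0,1)$ and $\phi_2>0$. The class $\mathcal M(\theta,\phi)$ consists of the strictly stationary laws with $EX_t^2<\infty$ and $EY_{2t}^2<\infty$ that have the following property. Given $\mathcal F_{t-1}$, the variables $Y_{1t}$ and $Y_{2t}$ are independent, with means $\mu_{1t},\mu_{2t}$ and variances $\phi_1\mu_{1t}(1-\mu_{1t})$, $\phi_2\mu_{2t}$, where
$$\operatorname{logit}\mu_{1t}=\beta_0^{(1)}+\sum_{i=1}^m\beta_i^{(1)}X_{t-i}+\sum_{l=1}^m\gamma_l^{(1)}\log(1+Y_{2,t-l}),\tag{1}$$
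$$\log\mu_{2t}=\beta_0^{(2)}+\sum_{i=1}^m\beta_i^{(2)}\log(1+Y_{2,t-i})+\sum_{l=1}^m\gamma_lX_{t-l}.\tag{2}$$
The vector $\theta$ collects the coefficients in (1) and (2).

This is the bounded–count specification of Wu et al., whose $\gamma_l^{(2)}$ we write as $\gamma_l$. When $\gamma=(\gamma_1,\dots,\gamma_m)\ne0$, we call $d=\min\{l:\gamma_l\neq0\}$ the *delay*. The *forecast gain* is
$$\Delta=E\big\{\mu_{2t}-E(\mu_{2t}\mid\mathcal F^{(2)}_{t-1})\big\}^2=E\operatorname{Var}(Y_{2t}\mid\mathcal F^{(2)}_{t-1})-E\operatorname{Var}(Y_{2t}\mid\mathcal F_{t-1}).\tag{3}$$

**Remark 3.2.** If $\Delta=0$, then $\mu_{2t}$ and $\phi_2\mu_{2t}$ are $\mathcal F^{(2)}_{t-1}$-measurable, so there is no Granger causality in mean or in variance. If $\Delta>0$, there is causality in mean, and the two conditional variances in (3) differ with positive probability. The simultaneous causality condition (7) of Wu et al. is thus equivalent to $\Delta>0$. The coefficient criterion asserts that $\Delta>0$ if and only if $\gamma\ne0$. Its only hypothesis, their Assumption A1, concerns the case $\gamma=0$.

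We first record what the coefficients do imply.

**Proposition 3.3.** *Consider a law in $\mathcal M(\theta,\phi)$. If $\gamma=0$, then $\Delta=0$. If $\gamma\ne0$, the conditional distributions of $Y_{2t}$ given $\mathcal F_{t-1}$ and given $\mathcal F^{(2)}_{t-1}$ differ with positive probability. Moreover, if $\gamma\neq 0$, then $\Delta>0$ in each of the following cases:*

*(i) $d=1$;*

*(ii) the conditional law of $Y_{1t}$ given $\mathcal F_{t-1}$ almost surely has no atoms;*

*(iii) $d=2$ and $\Pr(\mu_{2t}<1)>0$.*

A nonzero coefficient therefore always gives Granger causality *in distribution*. The question is whether it improves the forecast of the mean or variance.

### 3.2 A lower bound for Granger causality tests

A probability function $p$ on the integers, with mean $\mu$ and variance $\sigma^2$, is called *$K$-regular* if it is unimodal and
$$p(y)\le\frac K\sigma\Big(1+\frac{|y-\mu|}{\sigma}\Big)^{-4}\quad\text{for all }y.\tag{4}$$
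Every log-concave law with $\sigma\ge1$ is $K$-regular for an absolute constant $K$ (Lemma 5). Poisson laws, binomial laws and negative binomial laws of size at least one are log-concave.

Write $Z_t=(\mathbf Y_{t-m+1},\dots,\mathbf Y_t)$. We impose the following assumptions on an alternative $P\in\mathcal M(\theta,\phi)$.

- **D1.** There are a compact interval $\mathsf I\subset(0,1)$ and a set $\mathsf N$ of consecutive nonnegative integers such that $\mathbf Y_t\in\mathsf I\times\mathsf N$. Given $\mathcal F_t$, the law of $\mathbf Y_{t+1}$ is $f(\cdot\mid Z_t)\otimes p(\cdot\mid Z_t)$. The kernels $f$ on $\mathsf I$ and $p$ on $\mathsf N$ are defined, and have the moments in Definition 3.1, at every $z\in(\mathsf I\times\mathsf N)^m$. Either $\mathsf N$ is finite or $\sum_{i=1}^m|\beta_i^{(2)}|<1$.

- **D2.** From every initial state, the law of $Z_t$ converges in total variation to its law under $P$.

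- **D3.** Every $f(\cdot\mid z)$ has no atoms. Every $p(\cdot\mid z)$ is $K$-regular and has standard deviation at least $\sigma_K$.

Let $\mathcal M_0(\theta,\phi)$ be the set of laws in $\mathcal M(\theta,\phi)$ for which $\Delta=0$ and $\{\mathbf Y_t\}$ is a finite-valued, irreducible and aperiodic Markov chain of order $m+1$.

**Theorem 3.4.** *For every $K\ge1$ there is a constant $\sigma_K$, depending only on $K$, with the following property. Suppose that $\gamma_1=0$, $\gamma\ne0$, and $P\in\mathcal M(\theta,\phi)$ satisfies D1–D3. Then $\Delta>0$ under $P$. Nevertheless, for every $n$ and every test $\psi=\psi(\mathbf Y_1,\dots,\mathbf Y_n)\in[0,1]$,*
$$E_P\psi\le\sup_{Q\in\mathcal M_0(\theta,\phi)}E_Q\psi.\tag{5}$$

**Remark 3.5.** The test may depend on $\theta$, $\phi$ and $P$. Each null process in (5) is bounded and geometrically mixing, so qualitative moment or mixing assumptions do not remove the difficulty.

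For an example of D1–D3, take independent viral loads with a common atomless law on $\mathsf I$, such as a rescaled beta law. Take Poisson counts with $\beta_i^{(2)}\ge0$, $\sum_{i=1}^m\beta_i^{(2)}<1$ and a large enough intercept. Section S3 verifies the assumptions.

The condition $\gamma_1=0$ is necessary by Proposition 3.3(i). Some lower bound on the count level is also necessary. By Proposition 3.3(iii), when $d=2$ the test that rejects upon seeing $\mu_{2t}<1$ has size zero.

### 3.3 Guarantees on the forecast gain

Proposition 3.3(ii) restores the coefficient criterion under a continuity assumption. We now ask how large a gain such an assumption guarantees.

Let $h=h(X_t\mid\mathcal F_{t-1})$ denote conditional differential entropy, and let $H$ denote Shannon entropy. Define
$$\lambda=\exp(E\log\mu_{2t}),\qquad M=\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\log\Big|\sum_{l=1}^m\gamma_le^{\mathrm ilx}\Big|\,dx\Big\},$$
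$$\eta=H(Y_{2t}\mid\mu_{2t})-H(Y_{2t}\mid\mathcal F_{t-1}).$$
Here $\lambda$ is the typical count level. The quantity $M$ is the Mahler measure of the lag polynomial; it is at least $|\gamma_d|$, with equality for a single lag. Finally, $\eta$ is the information that the past carries about the count beyond its conditional mean.

**Theorem 3.6.** *Consider a law in $\mathcal M(\theta,\phi)$ with $\gamma\ne0$. Suppose that $X_t$ has a conditional density given $\mathcal F_{t-1}$ and that $h>-\infty$. Then*
$$\Delta\ge\frac{M^2\lambda^2e^{2h}}{2\pi e}\,e^{-2\eta}.\tag{6}$$
*In particular, with no further assumption on the counts,*
$$\Delta\ge\underline\Delta:=\frac{M^2\lambda^2e^{2h}}{(2\pi e)^2\,(\phi_2E\mu_{2t}+1/12)}.\tag{7}$$
*If the conditional count laws are log-concave, then $\Delta\ge M^2\lambda^2e^{2h}/(2\pi e)^2$.*

**Remark 3.7.** When the count law depends on the past only through its mean, as in a Poisson model, $\eta=0$ and (6) is quadratic in $\lambda$. When $E\mu_{2t}$ is of order $\lambda$, the general bound (7) is only linear.

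The constant in (6) is best possible. Take independent standard normal $X_t$ and Poisson counts with $\mu_{2t}=\lambda e^{\gamma_dX_{t-d}}$. Then (6) reads $\Delta\ge\gamma_d^2\lambda^2$, while $\Delta\le\operatorname{Var}\mu_{2t}=\lambda^2e^{\gamma_d^2}(e^{\gamma_d^2}-1)$. The ratio of the two bounds tends to one as $\gamma_d\to0$.

The loss of a factor $\lambda$ in (7) is unavoidable.

**Proposition 3.8.** *Fix $d\ge2$, $\gamma_d\ne0$, $b>0$ and $\phi_2>0$. For every large $\lambda$ there is a stationary, finitely dependent `MixTSQL` process in which the $X_t$ are independent and uniform on $[-b,b]$, $\mu_{2t}=\lambda e^{\gamma_dX_{t-d}}$, and*
$$\limsup_{\lambda\to\infty}\ \Delta/\underline\Delta\le\frac{(2\pi e)^2}{48}\,e^{4|\gamma_d|b}.$$
*The right side is less than 7 when $|\gamma_d|b\le1/30$.*

In this example the relative gain $\Delta/(\phi_2E\mu_{2t})$ stays bounded as the counts grow. For Poisson counts with the same means, it tends to infinity.

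## 4 The Fitted Model for Covid-19 Viral Load and Mortality

Table 1 of Wu et al. gives
$$\operatorname{logit}\mu_{1t}=0.058+0.261X_{t-1}+0.262X_{t-2}+0.226X_{t-5}-0.186X_{t-6},\tag{8}$$
$$\log\mu_{2t}=1.161+0.801\log(1+Y_{2,t-2})+0.122X_{t-6}.\tag{9}$$
The table does not report the dispersion estimates. Their simulations use $\phi_1\in\{0.1,0.2\}$ and $\phi_2=1$.

**Theorem 4.1.** *Let $\theta$ be given by (8) and (9), and let $0<\phi_1\le0.2$ and $\phi_2\ge1/2$. There is a finite-valued ergodic law in $\mathcal M(\theta,\phi)$ with $\Delta=0$. It satisfies the stationarity, identifiability, moment and rank assumptions A2 and B2–B4 of Wu et al. Under this law, their quasi-likelihood ratio test of $\gamma=0$, computed over a compact parameter set containing $\theta$, rejects with probability tending to one.*

The test is right that $\gamma_6\neq0$. What fails is the step from that conclusion to Granger causality in mean or variance. We do not suggest that the São Paulo counts encode viral load in this way. The theorem shows that excluding such behaviour takes an assumption beyond the mean–variance specification.

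## 5 Concluding remarks

In a `MixTSQL` model, a nonzero coefficient at any lag establishes Granger causality in distribution. A nonzero coefficient at lag one also establishes causality in mean. For delayed effects, the latter conclusion needs a further assumption, such as an atomless conditional law for the viral load. Under D1–D3 no test can supply that assumption from the data. Under the stronger assumption of finite conditional differential entropy, the guaranteed gain can still be smaller than the Poisson gain by a factor of the order of the count level.

Three questions remain. We have not computed a numerical value of $\sigma_K$, so we do not claim that Theorem 3.4 applies at the count levels of the São Paulo data. Assumption D1 excludes beta laws supported on all of $(0,1)$, which allow rare weeks with very small $\mu_{2t}$; the power obtainable from those weeks is unknown. Finally, the best constant in (7) is determined here only up to the factor $(2\pi e)^2/48\approx6.08$.

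---

# Supplementary Material

## S1 Auxiliary results

**Lemma 1.** *Let $D\subset\mathbb R$ be finite, with minimum $a$, maximum $b>a$ and largest gap $g$ between neighbouring points. If*
$$g^2/4\le v\le(\mu-a)(b-\mu),\tag{10}$$
*some law on at most three points of $D$ has mean $\mu$ and variance $v$.*

*Further, fix $y^*\in D$ and a compact set of pairs $(\mu,v)$ satisfying (10) strictly. There is $\varepsilon>0$ such that each pair is realized by a law on at most four points of $D$ with mass at least $\varepsilon$ at $y^*$.*

*Proof.* Condition (10) forces $a<\mu<b$. The law with mean $\mu$ on two neighbouring points enclosing $\mu$ has variance at most $g^2/4$. The law with mean $\mu$ on $\{a,b\}$ has variance $(\mu-a)(b-\mu)$. A mixture of the two has variance $v$. Thus $x=(\mu,v+\mu^2)$ lies in the convex hull of $\{(y,y^2):y\in D\}$, and Carathéodory's theorem reduces the support to three points.

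In the second statement, $x$ ranges over a compact subset of the interior of this hull. Hence $\{x-\varepsilon(y^*,y^{*2})\}/(1-\varepsilon)$ stays in the hull for a common $\varepsilon>0$. Represent this point by three atoms and add the atom at $y^*$. ∎

The next lemma is a form of synchronization for finite-state sources; compare Travers and Crutchfield (2011).

**Lemma 2.** *Consider a finite-valued law in $\mathcal M(\theta,\phi)$ with $\gamma_1=0$. If $Y_{1t}$ is a function of $(Z_{t-1},Y_{2t},Y_{2,t+1})$, then $\Delta=0$.*

*Proof.* Put $S_t=(Z_{t-1},Y_{2t})$. By hypothesis, $S_{t+1}$ is a function of $(S_t,Y_{2,t+1})$. Hence $S_t$ is determined by $S_0$ and $\mathcal F^{(2)}_t$ for $t\ge0$. The chain rule for mutual information and stationarity give
$$H(S_0)\ge\sum_{t=0}^{T-1}I(S_0;Y_{2,t+1}\mid\mathcal F^{(2)}_t)\ge\sum_{t=0}^{T-1}I(S_t;Y_{2,t+1}\mid\mathcal F^{(2)}_t)=T\,I(S_0;Y_{2,1}\mid\mathcal F^{(2)}_0).$$
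Since $H(S_0)<\infty$ and $T$ is arbitrary, $S_0$ and $Y_{2,1}$ are independent given $\mathcal F^{(2)}_0$. Because $\gamma_1=0$, the mean $\mu_{2,1}$ is a function of $S_0$. Therefore
$$E(Y_{2,1}\mid\mathcal F^{(2)}_0)=E(Y_{2,1}\mid\mathcal F^{(2)}_0,S_0)=\mu_{2,1}.\qquad∎$$

**Lemma 3.** *Let $F(\cdot\mid z)$ be a kernel from a Borel space to $\mathbb R$ with finite variances. There is a jointly measurable kernel $F^u(\cdot\mid z)$, $u\in[0,1]$, with $\int_0^1F^u\,du=F$. For each $z$ and almost every $u$, it is supported on at most four points and has the same mean and variance as $F(\cdot\mid z)$.*

*Proof.* We use twice the classical decomposition behind the Skorokhod embedding (Kallenberg, 2002, Chapter 14). A law $\nu$ with mean $c$ is a mixture of the laws with mean $c$ on pairs $\{x,x'\}$. The mixing measure is
$$\nu(\{c\})\,\delta_{(c,c)}+\frac{(x'-x)\mathbf 1\{x<c<x'\}}{\int(y-c)^+\nu(dy)}\,\nu(dx)\,\nu(dx'),$$
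where the second term is omitted if $\nu=\delta_c$.

Let $F=F(\cdot\mid z)$ have mean $\mu$ and variance $v$. The decomposition gives a random law $G$ on at most two points, with mean $\mu$ and $EG=F$. Its variance $V$ satisfies $EV=v$. Decomposing the law of $V$ gives random $(V',V'',w)$ such that
$$wV'+(1-w)V''=v,\qquad E\{w\delta_{V'}+(1-w)\delta_{V''}\}=\operatorname{Law}(V).$$
Draw $G'$ and $G''$ from the conditional laws of $G$ given $V=V'$ and given $V=V''$. Then $wG'+(1-w)G''$ has at most four atoms, mean $\mu$ and variance $v$, and its expectation is $F$.

Each step is a kernel between Borel spaces. The outcome can therefore be written as a measurable function of $z$ and one uniform variable. ∎

The next lemma allows a count to carry a four-valued message. We restrict its law to two residue classes and restore the moments by linear calibration, as in Deville and Särndal (1992). Each class corrects the error of the *other* class, so the corrections cancel on average.

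**Lemma 4.** *For every $K\ge1$ there is $\sigma_K>16K$ with the following property. Every $K$-regular $p$ with standard deviation $\sigma\ge\sigma_K$ can be written as*
$$p=\frac1{16}\sum_{i,j\in\mathbb Z_4}p_{ij},$$
*where each $p_{ij}$ is a probability function with the same mean and variance as $p$. Moreover, $p_{ij}\le8p$, and $p_{ij}$ is supported on the integers congruent to $2i$ or $2j+1$ modulo 8. The $p_{ij}$ depend measurably on $p$.*

*Proof.* Put $w=(y-\mu)/\sigma$, $\mathbf v(y)=(1,w,w^2)^\top$, $\bar{\mathbf v}=(1,0,1)^\top$ and $\chi(y)=\mathbf 1\{|w|\le2\}$. For $r\in\mathbb Z_8$, define
$$q_r(y)=8p(y)\mathbf 1\{y\equiv r\},\qquad e_r=\sum_yq_r\mathbf v-\bar{\mathbf v},\qquad G_r=\sum_yq_r\,\chi\,\mathbf v\mathbf v^\top.$$

*The errors $e_r$ are small.* Splitting $\mathbb Z$ into blocks of length 8 shows that, for finitely supported $\xi$,
$$\Big|8\sum_{y\equiv r}\xi(y)-\sum_y\xi(y)\Big|\le7\sum_y|\xi(y+1)-\xi(y)|.\tag{11}$$
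Write $p=\int_0^{K/\sigma}\mathbf 1_{\Lambda_x}\,dx$, where $\Lambda_x=\{p>x\}$. By unimodality, $\Lambda_x$ is an interval. By (4), $(1+|w|)^2\le\{K/(\sigma x)\}^{1/2}$ on $\Lambda_x$. For $l=0,1,2$, the total variation of $w^l\mathbf 1_{\Lambda_x}$ is therefore at most $4\{K/(\sigma x)\}^{1/2}$. Applying (11) and integrating over $x$ gives
$$\|e_r\|_\infty\le56K/\sigma.\tag{12}$$
The same argument for $\chi\mathbf 1_{\Lambda_x}$, together with Chebyshev's inequality, gives $\sum_yq_r\chi\ge3/4-14K/\sigma$.

*The matrices $G_r$ are uniformly invertible.* For a unit vector $c$, the set $\{w\in[-2,2]:|c_0+c_1w+c_2w^2|\le\delta\}$ is a union of at most two intervals. By compactness of the unit sphere, its length tends to zero with $\delta$, uniformly in $c$. Choose $\delta=\delta(K)$ so that this length is at most $1/(8K)$.

Since $q_r\le8K/\sigma$ and its support has spacing $8/\sigma$ in $w$, this set has $q_r$-mass at most $1/8+16K/\sigma$. If $\sigma\ge240K$, the rest of $[-2,2]$ has $q_r$-mass at least $1/2$. Hence
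$$c^\top G_rc\ge\delta^2/2.\tag{13}$$

*The construction.* Let $\tilde e_r$ be $e_r$ minus the average of the four $e_{r'}$ with $r'$ of the same parity as $r$. Since $\sum_re_r=0$, we have $\tilde e_{2i}+\tilde e_{2j+1}=e_{2i}+e_{2j+1}$. Set
$$p_{ij}=\tfrac12q_{2i}\big(1-\chi\mathbf v^\top G_{2i}^{-1}\tilde e_{2j+1}\big)+\tfrac12q_{2j+1}\big(1-\chi\mathbf v^\top G_{2j+1}^{-1}\tilde e_{2i}\big).$$
By (12) and (13), both brackets lie in $(0,2)$ once $\sigma$ exceeds a constant depending only on $K$. Thus $0\le p_{ij}\le8p$. Next,
$$\sum_yp_{ij}\mathbf v=\bar{\mathbf v}+\tfrac12\big(e_{2i}-\tilde e_{2j+1}+e_{2j+1}-\tilde e_{2i}\big)=\bar{\mathbf v},$$
so $p_{ij}$ has total mass one and the required moments. Averaging over $j$ removes the first correction, and averaging over $i$ removes the second. The average of the $p_{ij}$ is therefore $\frac18\sum_rq_r=p$. ∎

We use two inequalities from Bobkov et al. (2022, Proposition 3.1 and Theorem 1.1). An integer-valued law $p$ with variance $\sigma^2$ satisfies
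$$H(p)\le\tfrac12\log\{2\pi e(\sigma^2+1/12)\}.\tag{14}$$
If it is log-concave, it also satisfies
$$\max_yp(y)\le(\sigma^2+1/4)^{-1/2}.\tag{15}$$

**Lemma 5.** *There is an absolute constant $K$ such that every log-concave probability function with $\sigma\ge1$ is $K$-regular.*

*Proof.* Such a function is unimodal, and $p\le1/\sigma$ by (15). Put $w=(y-\mu)/\sigma$. The range $|w|<2$ has mass at least $3/4$ and contains at most $5\sigma$ integers. One of them, $y_0$, has $p(y_0)\ge3/(20\sigma)$.

The range $4\le w\le6$ has mass at most $1/16$ and contains at least $\sigma$ integers. One of them, $y_1$, has $p(y_1)\le1/(16\sigma)\le p(y_0)/2$. Log-concavity then gives $p(y)\le\sigma^{-1}2^{-(w-6)/8}$ for $w\ge6$. The left tail is treated in the same way, and (4) follows. ∎

## S2 Proof of Proposition 3.3

If $\gamma=0$, then $\mu_{2t}$ is $\mathcal F^{(2)}_{t-1}$-measurable and $\Delta=0$.

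Suppose that $\gamma\ne0$ and $\Delta=0$. Put $C=(Y_{2,0},\dots,Y_{2,d-1})$. Solving (2) at $t=d$ for $X_0$ shows that, up to null sets,
$$Y_{1,0}\text{ is measurable with respect to }\mathcal F_{-1}\vee\sigma(C).\tag{16}$$
Since $\operatorname{Var}(Y_{1,0}\mid\mathcal F_{-1})>0$, it follows that $Y_{1,0}$ and $C$ are not independent given $\mathcal F_{-1}$. When $d=1$, this contradicts Definition 3.1, which proves (i).

Since $C$ takes countably many values, (16) makes the conditional law of $Y_{1,0}$ given $\mathcal F_{-1}$ purely atomic. This proves (ii).

For (iii), let $\mathcal H=\mathcal F_{-1}\vee\sigma(Y_{2,0})$. By (16), there are $\mathcal H$-measurable variables $W_y$ such that $Y_{1,0}=W_y$ on $\{Y_{2,1}=y\}$. The event $\{\mu_{2,1}<1\}$ belongs to $\mathcal H$, because $\gamma_1=0$. On this event $\Pr(Y_{2,1}=0\mid\mathcal F_0)\ge1-\mu_{2,1}>0$, so $Y_{1,0}=W_0$ almost surely there. This contradicts $\operatorname{Var}(Y_{1,0}\mid\mathcal H)=\phi_1\mu_{1,0}(1-\mu_{1,0})>0$.

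Finally, suppose that $\gamma\ne0$ and that the two conditional distributions of $Y_{2t}$ agree almost surely. Then $\Delta=0$, so (16) holds. Factor the conditional probability function of $C$ given $\mathcal F_{-1}\vee\sigma(Y_{1,0})$ in time order. The first factor does not involve $Y_{1,0}$, by Definition 3.1. The other factors depend only on earlier counts, by hypothesis. Hence $C$ and $Y_{1,0}$ are independent given $\mathcal F_{-1}$, a contradiction. ∎

## S3 Proof of Theorem 3.4

Take $\sigma_K$ from Lemma 4. Proposition 3.3(ii) gives $\Delta>0$ under $P$.

We construct a random member of $\mathcal M_0(\theta,\phi)$ that runs in cycles. Each cycle imitates $P$ for $L$ steps and then returns to a fixed state. At every step the viral load has at most four possible values, and the next count announces which one occurred.

Write $\|z\|$ for the largest count in the state $z$, and $\mu_1(z),\mu_2(z)$ for the conditional means that follow it. Constants $C$ below do not depend on $L$.

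**Step 1: the return rule.** The set of values of $\mu_1(z)$ is compact. This is clear if $\mathsf N$ is finite. If $\mathsf N$ is infinite, the requirement $\mu_1(z)\in\mathsf I$ for all $z$ forces $\gamma^{(1)}=0$, so $\mu_1$ is a continuous function on $\mathsf I^m$.

A law on $[a,b]$ that is not concentrated on the endpoints satisfies the upper inequality in (10) strictly. This applies to every $f(\cdot\mid z)$ on $\mathsf I$. Choose a sufficiently fine finite grid $\Gamma\subset\mathsf I$ containing both endpoints, and fix $y_1^*\in\Gamma$. By Lemma 1, there are laws $f^*(\cdot\mid z)$ on at most four points of $\Gamma$, with the prescribed moments and with mass at least some $\varepsilon>0$ at $y_1^*$.

For $a\in\mathbb Z_4$, let $D_a=\{y\in\mathsf N:\lfloor y/2\rfloor\equiv a \pmod 4\}$. Its gaps are at most 7. Put
$$R(z)=\max(R_0,\|z\|/2).$$
We claim that, for a suitable $R_0$, the prescribed count moments satisfy (10) strictly on $D_a\cap[0,R(z)]$ for all $z$ and $a$. The lower inequality holds because $\sigma_K>16$. For the upper one, note that the law $p_{aa}(\cdot\mid z)$ of Lemma 4 is supported on $D_a$ and has all its masses below $1/2$.

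- If $\mathsf N$ is finite, take $R_0=\max\mathsf N$. The upper inequality is strict because $p_{aa}(\cdot\mid z)$ has at least three atoms.
- If $\mathsf N$ is infinite, the same law shows that $\mu_2(z)-\min D_a>1/2$. It is then enough that $R(z)>7+(1+2\phi_2)\mu_2(z)$. With $\rho=\sum_{i=1}^m|\beta_i^{(2)}|<1$, we have $\mu_2(z)\le C(1+\|z\|)^\rho\le C\{1+2R(z)\}^\rho$. A large $R_0$ therefore suffices.

Put $y_2^*=\min D_0$. Lemma 1 gives laws $p^*(\cdot\mid z,a)$ on $D_a\cap[0,R(z)]$ with the prescribed moments. After decreasing $\varepsilon$, we may assume that $p^*(y_2^*\mid z,0)\ge\varepsilon$ on the compact set $\{\|z\|\le R_0\}$. Let $z^*$ be the state consisting of $m$ copies of $(y_1^*,y_2^*)$.

**Step 2: the random chain.** Fix $L>n$. Draw a key
$$\omega=(u_s,u_s',i_s,j_s)_{0\le s<L}$$
with independent entries. The $u_s,u_s'$ are uniform on $[0,1]$. The $i_s,j_s$ are uniform on $\mathbb Z_4$, except that $i_0=j_0=0$. Also set $i_L=j_L=0$. The key is drawn once and reused in every cycle.

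For fixed $\omega$, define a Markov chain $(Z_t,A_t,\tau_t)$ with a label $A_t\in\mathbb Z_4$ and a clock $\tau_t\in\{0,\dots,L\}$. It starts from $o=(z^*,0,0)$. From the state $(z,a,s)$, the two new observations are drawn independently as follows.

- If $s<L$, draw the viral load from $f^{u_s}(\cdot\mid z)$ and the count from $(p_{i_s+a,\,j_s+a})^{u_s'}(\cdot\mid z)$, in the notation of Lemmas 3 and 4. The clock moves to $s+1$.
- If $s=L$, draw from $f^*(\cdot\mid z)$ and $p^*(\cdot\mid z,a)$. The clock moves to $0$ if the new value of $Z$ is $z^*$, and otherwise stays at $L$.

The new label identifies the drawn viral load among the at most four atoms of its law. Atoms are labelled in increasing order, except that under $f^*$ the atom $y_1^*$ is listed first and has label $0$.

The states reachable in $s\le L$ steps from $o$ form a finite set determined by the key entries with index below $s$. By induction and Lemma 3, for almost every $\omega$ all the laws used have the stated supports and the prescribed moments. The return rule uses only viral loads in $\Gamma$ and never increases $\max(R_0,\|z\|)$. Hence only finitely many states are reachable from $o$.

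**Step 3: recurrence.** Under the return rule, $m$ steps reduce $\|z\|$ to at most $\max(R_0,\|z\|/2)$. Once $\|z\|\le R_0$, each block of $m+1$ steps brings a return to $o$ with probability at least $\varepsilon^{2m+1}$. Indeed, it suffices to draw $y_1^*$ once and then $(y_1^*,y_2^*)$ a further $m$ times.

Let $T$ be the first return time to $o$, and let $E_\omega$ denote expectation for the chain started at $o$. We obtain
$$E_\omega T\le L+C(1+E_\omega\|Z_L\|).\tag{17}$$
In particular, the chain is irreducible on its reachable states.

Every count law has positive variance, so a count different from $y_2^*$ is always possible. The chain can thus reach $\|z\|\le R_0$ with its clock still at $L$. From there it can make either one or two steps with viral load $y_1^*$ and count different from $y_2^*$, followed by $m$ steps equal to $(y_1^*,y_2^*)$. This gives two cycle lengths that differ by one, so the chain is aperiodic. Let $Q_\omega$ be the law of the observations in its stationary version.

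**Step 4: $Q_\omega$ belongs to the null.** For $1\le s\le L$, let $\Gamma_s$ be the finite set of viral loads that can occur exactly $s$ steps after $o$.

We claim that $\Gamma,\Gamma_1,\dots,\Gamma_L$ are disjoint for almost every $\omega$. Condition on the key entries with index below $s$. Then $B=\Gamma\cup\Gamma_1\cup\dots\cup\Gamma_s$ is a fixed finite set. For each of the finitely many states $z$ at step $s$, D3 gives
$$\int_0^1f^u(B\mid z)\,du=f(B\mid z)=0.$$
So $\Gamma_{s+1}$ avoids $B$ almost surely, which proves the claim.

It follows that the clock is a function of $Z_t$. It equals $s$ if $Y_{1t}\in\Gamma_s$, equals $0$ if $Z_t=z^*$, and equals $L$ otherwise. The label $A_t$ is then a function of $(Z_{t-1},Y_{1t})$. Hence the state of the chain is a function of the last $m+1$ observations. Consequently $Q_\omega\in\mathcal M(\theta,\phi)$, and the observations form an irreducible aperiodic finite chain of order $m+1$.

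By the support properties of the count laws, we have modulo 4
$$A_t=\lfloor Y_{2,t+1}/2\rfloor-\begin{cases}i_{\tau_t},&Y_{2,t+1}\text{ even},\\ j_{\tau_t},&Y_{2,t+1}\text{ odd}.\end{cases}$$
The pair $(i_{\tau_t},j_{\tau_t})$ is determined by $\tau_{t-1}$. If $\tau_{t-1}<L$, this is because $\tau_t=\tau_{t-1}+1$. If $\tau_{t-1}=L$, the pair is $(0,0)$ for both possible values of $\tau_t$.

Thus $Z_{t-1}$ and $Y_{2,t+1}$ determine $A_t$, and hence $Y_{1t}$. Lemma 2 gives $\Delta=0$. Therefore $Q_\omega\in\mathcal M_0(\theta,\phi)$ for almost every $\omega$.

**Step 5: averaging over the key.** Let $\alpha$ be the supremum in (5), and put $\psi_t=\psi(\mathbf Y_{t+1},\dots,\mathbf Y_{t+n})$. The cycle formula for the stationary law of a finite chain gives
$$\alpha\,E_\omega T\ge E_{Q_\omega}\psi\cdot E_\omega T=E_\omega\sum_{t=0}^{T-1}\psi_t\ge\sum_{t=1}^{L-n}E_\omega\psi_t.\tag{18}$$

Let $\bar E$ denote $E_\omega$ averaged over the key. For $1\le s<L$, the key entries with index $s$ are independent of the first $s$ steps. By Lemmas 3 and 4, averaging over these entries gives the transition law $f(\cdot\mid Z_s)\otimes p(\cdot\mid Z_s)$, whatever the label. Under $\bar E$, therefore, $Z_1,\dots,Z_L$ follows the transition kernel of $P$, from an initial law that does not depend on $L$. By D2,
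$$\frac1L\sum_{t=1}^{L-n}\bar E\psi_t\longrightarrow E_P\psi\qquad(L\to\infty).$$

Also, $\bar E\|Z_L\|$ is bounded in $L$. This is immediate if $\mathsf N$ is finite. Otherwise Jensen's inequality gives
$$\bar EY_{2t}\le C\Big(1+\sum_{i=1}^m\bar EY_{2,t-i}\Big)^\rho,$$
and boundedness follows by induction because $\rho<1$.

Insert (17) into (18), average over $\omega$, divide by $L$ and let $L\to\infty$. This yields $\alpha\ge E_P\psi$. ∎

**The example in Remark 3.5.** Assumption D1 is immediate. Assumption D3 follows from Lemma 5, because $\mu_2(z)$ is uniformly large when the intercept is large.

For D2, put $V_t=\sum_{i=1}^m(m+1-i)Y_{2,t+1-i}^2$. Since $\mu_2(z)\le C(1+\|z\|)^\rho$,
$$E(V_{t+1}\mid\mathcal F_t)-V_t=m(\mu_{2,t+1}+\mu_{2,t+1}^2)-\sum_{i=1}^mY_{2,t+1-i}^2\le C-\frac{V_t}{2m}.$$
On each set $\{\|z\|\le R\}$, the law of the next $m$ observations dominates a fixed positive multiple of $(f\otimes\delta_0)^{\otimes m}$. These are the standard drift and minorization conditions (Meyn and Tweedie, 2009, Chapter 15). They give D2 and a stationary law with $EY_{2t}^2<\infty$.

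## S4 Proofs of Theorem 3.6 and Proposition 3.8

**Proof of Theorem 3.6.** The argument combines the entropy gain of a linear filter (Shannon, 1948) with the entropy bound on mean squared error. Such bounds are also used in data-rate theorems for control (Nair and Evans, 2004).

Put $\mathbf X=(X_{1-m},\dots,X_T)$ and $\mathbf C=(Y_{2,1-m},\dots,Y_{2T})$. Let $\mathbf A$ be the $T\times(T+m)$ matrix with $(\mathbf A\mathbf X)_t=\sum_l\gamma_lX_{t-l}$ for $1\le t\le T$.

The matrix $\mathbf A\mathbf A^\top$ is the covariance matrix of a moving average of unit white noise. Its determinant is a product of $T$ linear prediction variances. Each is at least the infinite-past prediction variance, which equals $M^2$ by the Kolmogorov–Szegő formula. By the Cauchy–Binet formula, some $T\times T$ submatrix $\mathbf B$ of $\mathbf A$ satisfies
$$|\det\mathbf B|\ge M^T\binom{T+m}{m}^{-1/2}.$$
Let $\mathbf X'$ consist of the $m$ coordinates whose columns are omitted from $\mathbf B$.

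Joint entropies below are conditional on $\mathcal F_{-m}$, and are taken with respect to the product of Lebesgue and counting measures. Write $H_2=H(Y_{2t}\mid\mathcal F_{t-1})$. The quantities $h$, $H_2$ and $E\log\mu_{2t}$ are finite by our assumptions. By conditional independence and the chain rule, $(\mathbf X,\mathbf C)$ has entropy $(T+m)(h+H_2)$.

Given $\mathbf C$ and $\mathcal F_{-m}$, the map $\mathbf X\mapsto(\mu_{2,1},\dots,\mu_{2T},\mathbf X')$ is a diffeomorphism onto its image. Its Jacobian is $|\det\mathbf B|\prod_{t=1}^T\mu_{2t}$. Hence the entropy $\mathcal E$ of $(\mu_{2,1},\dots,\mu_{2T},\mathbf X',\mathbf C)$ satisfies
$$\mathcal E\ge T(h+H_2+\log M+\log\lambda)-O(\log T).\tag{19}$$

Now expand $\mathcal E$ by the chain rule in the order
$$Y_{2,1-m},\dots,Y_{2,0},\ \mu_{2,1},Y_{2,1},\ \dots,\ \mu_{2T},Y_{2T},\ \mathbf X'.$$
The first $m$ terms and the last $m$ terms are bounded above by constants, since second moments are finite. The term for $\mu_{2t}$ conditions on at least $\mathcal F^{(2)}_{t-1}$. By the Gaussian maximum-entropy bound and Jensen's inequality, it is at most $\frac12\log(2\pi e\Delta)$. The term for $Y_{2t}$, $t\ge1$, is at most $H(Y_{2t}\mid\mu_{2t})=H_2+\eta$. Therefore
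$$\mathcal E\le T\big\{\tfrac12\log(2\pi e\Delta)+H_2+\eta\big\}+O(1).\tag{20}$$
Comparing (19) and (20) as $T\to\infty$ proves (6).

Given $\mu_{2t}$, the count has variance $\phi_2\mu_{2t}$. By (14),
$$\eta\le\tfrac12E\log\{2\pi e(\phi_2\mu_{2t}+1/12)\}-H_2.$$
Jensen's inequality and $H_2\ge0$ now give (7). In the log-concave case, (15) gives $H_2\ge\frac12E\log(\phi_2\mu_{2t}+1/4)$. Then $\eta\le\frac12\log(2\pi e)$, which proves the last statement. ∎

**Proof of Proposition 3.8.** By symmetry, the viral load has mean $1/2$. It satisfies (1) with all coefficients zero and $\phi_1=4\operatorname{Var}Y_{1t}\in(0,1)$.

Put $\kappa=e^{|\gamma_d|b}$, so that $\lambda/\kappa\le\mu_{2t}\le\kappa\lambda$. Let $q=\lfloor2(\phi_2\lambda/\kappa)^{1/2}\rfloor$. Divide $[-b,b]$ into $q$ equal cells, and let $A_t\in\{0,\dots,q-1\}$ index the cell containing $X_t$.

Using independent randomization, draw $Y_{2t}$ from a law on
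$$\{0\le y\le R:\ y\equiv A_{t-1}\pmod q\}$$
with mean $\mu_{2t}$ and variance $\phi_2\mu_{2t}$. We have $q^2/4\le\phi_2\mu_{2t}$, and $\mu_{2t}\ge q+1$ for large $\lambda$. Thus (10) holds for large $R$, and the mixture in the proof of Lemma 1 supplies such a law measurably. The resulting process is stationary and finitely dependent.

Since $d\ge2$, the count $Y_{2,t-d+1}$ is available at time $t-1$, and it reveals $A_{t-d}$. Replace $X_{t-d}$ in $\mu_{2t}$ by the midpoint of its cell. The mean value theorem gives
$$\Delta\le(\lambda\gamma_d\kappa)^2\,\frac{(2b)^2}{12q^2}=\{1+o(1)\}\,\frac{\lambda\gamma_d^2\kappa^3(2b)^2}{48\phi_2}.$$
Here $M=|\gamma_d|$ and $e^h=2b$, and $\lambda$ is the geometric mean of $\mu_{2t}$. Hence
$$\underline\Delta\ge\{1-o(1)\}\,\frac{\lambda\gamma_d^2(2b)^2}{(2\pi e)^2\phi_2\kappa}.$$
Dividing proves the bound. Finally, $(2\pi e)^2e^{4/30}/48<6.95$. ∎

## S5 Proof of Theorem 4.1

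Let $b=1/(1+e^{-5})$ and $\mathsf I=[1-b,b]$, so that $|X_t|\le5$ on $\mathsf I$. Let $\mathsf N=\{3,\dots,R\}$, with $R$ chosen below. Consider any state in $(\mathsf I\times\mathsf N)^6$.

*The viral load.* By (8), $\nu=\operatorname{logit}\mu_1$ satisfies $|\nu|\le0.058+5\times0.935=4.733$. A direct calculation gives
$$\frac{\{\mu_1-(1-b)\}(b-\mu_1)}{\mu_1(1-\mu_1)}=b^2(1-e^{-5-\nu})(1-e^{\nu-5}).$$
The right side decreases in $|\nu|$ and exceeds $0.23$ at $|\nu|=4.733$. Since $\phi_1\le0.2$, the upper inequality in (10) holds. The lower inequality holds on a sufficiently fine finite grid $\Gamma\subset\mathsf I$ containing the endpoints. For each state, choose a law on at most three points of $\Gamma$ with the prescribed moments, and label its atoms by distinct elements of $\{0,1,2\}$.

*The count.* By (9),
$$5.2<e^{0.551}\,4^{0.801}\le\mu_2\le e^{1.771}(1+R)^{0.801}.$$
Each residue class modulo 3 in $\mathsf N$ has gap 3, minimum at most 5 and maximum at least $R-2$. We have $\phi_2\mu_2>9/4$. For large $R$ we also have, uniformly in the state,
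$$(\mu_2-5)(R-2-\mu_2)\ge\frac{\mu_2}{26}(R-2-\mu_2)\ge\phi_2\mu_2.$$
By Lemma 1, each of the three classes supports a law with the prescribed moments.

*The process.* Define a chain $(Z_t,A_t)$ on $(\Gamma\times\mathsf N)^6\times\{0,1,2\}$. Draw $Y_{1,t+1}$ from the law chosen for $Z_t$, and let $A_{t+1}$ be its label. Independently, draw $Y_{2,t+1}$ from the law on the residue class $A_t$.

Take the stationary law on any recurrent class. It is ergodic. Since $A_t$ is a function of $(Z_{t-1},Y_{1t})$, the observations have a law in $\mathcal M(\theta,\phi)$. The viral load $Y_{1t}$ is determined by $Z_{t-1}$ and the residue of $Y_{2,t+1}$ modulo 3. Lemma 2 gives $\Delta=0$.

*The assumptions of Wu et al.* All moments are finite, because the process is finite-valued. Suppose that a nontrivial linear combination of lagged values of $X$ and $\log(1+Y_2)$ were constant. Condition on the history just before the latest time that appears in it. The two variables at that time are conditionally independent and nondegenerate, so the combination has positive conditional variance. This contradiction shows that the regressors, including the intercept, are linearly independent. Identifiability (B2) and positive definiteness (B4) follow.

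*The test.* Write $\nu_{2t}(\vartheta)$ for the right side of (2) at a candidate coefficient vector $\vartheta$. By the ergodic theorem, the average count quasi-log-likelihood converges almost surely, uniformly on compact sets. Up to an additive constant and the factor $1/\phi_2$, its limit is
$$E\{\mu_{2t}\nu_{2t}(\vartheta)-e^{\nu_{2t}(\vartheta)}\}.$$
This is maximal only when $\nu_{2t}(\vartheta)=\log\mu_{2t}$ almost surely, that is, only at the true coefficients. Since $\gamma_6\ne0$, the difference between the unrestricted maximum and the maximum under $\gamma=0$ grows linearly in $n$. With $\phi_2$ known or consistently estimated, the test statistic tends to infinity in probability. ∎
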